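# A Short Convergence Proof for a Mini-Max Trust-Region Algorithm with Bounded Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the global convergence theorem of El-Sobky and Abotahoun for their active-set trust-region algorithm for constrained mini-max problems. As in their analysis, the smooth problem functions, their gradients, the trial multipliers and the Hessian approximations are bounded along the run, and from some iteration on the penalty parameter is constant and every trial step passes the penalty test. The conclusion is that the stationarity measure has lower limit zero. The proof uses first derivatives only and does not follow changes in the active set.

Two examples show that neither the multiplier bound nor the hypothesis on the penalty test can be restricted to accepted steps.

*Mathematics subject classification:* 90C30, 90C47, 65K05.

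*Key words:* Mini-max problem, Active set, Augmented Lagrangian, Trust region, Global convergence.

## 1. Introduction

Minimizing the worst of several costs under constraints is a common task in design and approximation. It leads to the problem

$$
\min_{x\in\mathbb R^n}\ \max_{1\le i\le m}f_i(x)\quad\text{subject to}\quad h(x)\le0, \tag{1.1}
$$

with smooth functions $f_i:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^p$. In the variable $y=(x,z)\in\mathbb R^{n+1}$, it becomes

$$
\min_y\ F(y)=z\quad\text{subject to}\quad G(y)=\big(h(x),\,f_1(x)-z,\dots,f_m(x)-z\big)\le0. \tag{1.2}
$$

El-Sobky and Abotahoun [1] proposed a trust-region algorithm for (1.2). It uses an indicator matrix as in Dennis, El-Alem and Williamson [2] and a penalty update of the type used by Yuan [3]. The indicator matrix $D(y)$ is diagonal, with $i$th entry $1$ if $G_i(y)\ge0$ and $0$ otherwise. Thus $D(y)G(y)$ is the componentwise positive part $G(y)_+$. The Lagrangian and the merit function are

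$$
\ell(y,\lambda)=F(y)+\lambda^TG(y),\qquad \Phi(y,\lambda;\rho)=\ell(y,\lambda)+\frac\rho2\|G(y)_+\|^2 .
$$

The main result of [1], its Theorem 3.1, is that

$$
\liminf_{k\to\infty}\big[\,\|\nabla\ell_k\|+\|\nabla G_kD_kG_k\|\,\big]=0, \tag{1.3}
$$

under four smoothness and boundedness assumptions and a standing hypothesis on the penalty parameter, all recalled in Section 3. The only earlier proof known to us is the original one. It passes through eight lemmas (3.4–3.8 and 3.11–3.13), four of which are referred to other papers. Much of it is spent tracking the constraints that enter or leave the active set, in order to bound the model error by a multiple of $\|s\|^2$ uniformly along the run.

In this paper, we dispense with that bound. If (1.3) fails, the accepted radii are summable, so the iterates are bounded. On a bounded set an error of order $o(\|s\|)$ is enough, and one use of the mean value theorem gives it. The matrix $D$ needs no attention, because $t\mapsto\frac12t_+^2$ has the continuous derivative $t_+$, and hence

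$$
\nabla\Phi(y,\lambda;\rho)=\nabla F+\nabla G(y)\big(\lambda+\rho\,G(y)_+\big)\quad\text{is continuous in }(y,\lambda). \tag{1.4}
$$

This route also settles two points left implicit in [1]. The quadratic error bound there draws on a bound for $\nabla^2h$, which is not among the assumptions; we need no such bound. The proof there also needs the merit values to be bounded below, although no bound on $z$ is assumed; we prove that they are.

Using summable radii to confine the iterates is a classical device in trust-region theory, see Powell [4], Moré [5], and Burke, Moré and Toraldo [6]. Concise and general analyses for unconstrained problems are given by Curtis, Lubberts and Robinson [7] and by Rieussec and Bastin [8]. These last two assume a fixed objective that is bounded below and has a Lipschitz derivative, whereas here the multiplier in the merit function may jump at every trial. Our Lemma 3.1 condenses Lemmas 3.8 and 3.11 of [1], and our use of the minimum radius follows [1]. No result from these papers is assumed.

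A subscript $k$ indicates evaluation at $(y_k,\lambda_k)$. Gradients of $F$, $G$, $\ell$ and $\Phi$ are taken in $y$, the columns of $\nabla G$ are the gradients of the components of $G$, and norms are Euclidean. We abbreviate

$$
r_k=\nabla\ell_k,\qquad c_k=\nabla G_kD_kG_k,\qquad \theta_k=\|r_k\|+\|c_k\|.
$$

Section 2 recalls the algorithm, Section 3 contains the whole proof, Section 4 gives the examples, and Section 5 concludes.

## 2. Algorithm Outline

This section restates the algorithm of [1]. An iteration consists of one or more *trials*, each with a radius $\delta$, a step $s$ and a multiplier $\mu$.

### 2.1. Computing a trial step

Let $H_k$ be the Hessian of the Lagrangian or an approximation of it. The model is

$$
\begin{aligned}
q_k(s)&=\ell_k+r_k^Ts+\tfrac12s^TH_ks+\tfrac{\rho_k}2\|D_k(G_k+\nabla G_k^Ts)\|^2\\
&=q_k(0)+g_k^Ts+\tfrac12s^TB_ks,
\end{aligned}
$$

where

$$
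g_k=r_k+\rho_kc_k=\nabla\Phi(y_k,\lambda_k;\rho_k),\qquad B_k=H_k+\rho_k\nabla G_kD_k\nabla G_k^T .
$$

The Cauchy step $s^{cp}$ minimizes $q_k$ over the nonnegative multiples of $-g_k$ of length at most $\delta$. For a fixed $\varphi\in(0,1]$, the trial step is any $s$ with

$$
\|s\|\le\delta,\qquad q_k(0)-q_k(s)\ge\varphi\,[q_k(0)-q_k(s^{cp})]. \tag{2.1}
$$

### 2.2. Testing the step

The trial multiplier $\mu$ is a solution of

$$
\min_{\mu\ge0}\ \|\nabla F+\nabla G(y_k+s)\mu\|^2. \tag{2.2}
$$

The actual and predicted reductions are

$$
\begin{aligned}
\mathrm{Ared}&=\Phi(y_k,\lambda_k;\rho_k)-\Phi(y_k+s,\mu;\rho_k),\\
\mathrm{Pred}&=q_k(0)-q_k(s)-(\mu-\lambda_k)^T(G_k+\nabla G_k^Ts).
\end{aligned} \tag{2.3}
$$

For a fixed $\sigma>0$, the trial *passes the penalty test* if

$$
\mathrm{Pred}\ge\tfrac12[q_k(0)-q_k(s)]+\sigma\|c_k\|\min\{\|c_k\|,\delta\}. \tag{2.4}
$$

This is inequality (3.15) of [1], rearranged. Both terms on its right are nonnegative.

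### 2.3. The main algorithm

**Algorithm 2.1** ([1]).

*Step 0.* Choose $y_0$, $\lambda_0$, $0<\alpha_1<1<\alpha_2$, $0<\eta_1<\eta_2<1$ and $0<\delta_{\min}\le\delta\le\delta_{\max}$. Put $\rho_0=1$ and $k=0$.

*Step 1.* Compute $s$ satisfying (2.1) and $\mu$ solving (2.2).

*Step 2.* If $\mathrm{Ared}<\eta_1\mathrm{Pred}$, reject the trial, replace $\delta$ by $\alpha_1\|s\|$, and return to Step 1.

*Step 3.* Accept the trial: put $y_{k+1}=y_k+s$, $\lambda_{k+1}=\mu$ and $\delta_k=\delta$. Put $\rho_{k+1}=\rho_k$ if (2.4) holds, and $\rho_{k+1}=2\rho_k$ otherwise.

*Step 4.* Replace $\delta$ by $\max\{\delta_k,\delta_{\min}\}$ if $\mathrm{Ared}<\eta_2\mathrm{Pred}$, and by $\min\{\delta_{\max},\max\{\delta_{\min},\alpha_2\delta_k\}\}$ otherwise. Increase $k$ by one and return to Step 1.

Thus $\delta_k$ is the radius of the accepted trial. No radius exceeds $\delta_{\max}$, and every iteration starts with a radius of at least $\delta_{\min}$.

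In practice the run is stopped when $\theta_k\le\varepsilon_1$ or $\|s\|\le\varepsilon_2$, for positive tolerances. The limit (1.3) refers to the run without these tests. The proofs below hold whether or not they are enforced.

## 3. Global Convergence Analysis

The following are in force throughout this section.

**Assumptions.**

- **A₁.** The functions $f_i$ and $h$ are continuously differentiable on $\mathbb R^n$.
- **A₂.** The sequences $f_i(x_k)$, $\nabla f_i(x_k)$, $h(x_k)$ and $\nabla h(x_k)$ are bounded.
- **A₃.** The multipliers computed from (2.2) are bounded.
- **A₄.** The matrices $H_k$ are bounded.

**Standing hypothesis (P).** The run reaches an iteration $\bar k$ such that, for all $k\ge\bar k$, we have $\rho_k=\rho$ and every trial satisfies (2.4).

Assumptions A₁ and A₂ ask less than [1], where the problem is posed with twice continuously differentiable functions on $\mathbb R^n$, and the bounds include $\nabla^2f_i$ and hold on a convex set containing all iterates and trial points. Hypothesis (P) is imposed in [1] at (3.15) for the remainder of that paper, including its Theorem 3.1.

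Both A₃ and (P) cover rejected trials. They are used in the same way in [1], whose Lemmas 3.12 and 3.13 apply its Lemmas 3.7 and 3.11 to rejected steps. Section 4 shows that the theorem is false if either is restricted to accepted trials.

We consider only $k\ge\bar k$, and we may take $\bar k\ge1$ in Lemma 3.2, since one term does not affect boundedness. We drop $\rho$ from the arguments of $\Phi$. By A₂ and A₄, there is $b\ge1$ with $\|B_k\|\le b$.

**Lemma 3.1.** *Assume A₁–A₄ and (P). For each $\varepsilon>0$ there is $\kappa>0$ such that $\mathrm{Pred}\ge\kappa\delta$ for every trial at an iteration with $\theta_k\ge\varepsilon$.*

*Proof.* Put $a=\varepsilon/(2+\rho)$ and $t=\min\{\delta,a/b\}$. Since $\theta_k\le\|g_k\|+(1+\rho)\|c_k\|$, one of $\|g_k\|$ and $\|c_k\|$ is at least $a$. If $\|g_k\|\ge a$, comparing $s^{cp}$ with $-tg_k/\|g_k\|$ in (2.1) gives

$$
q_k(0)-q_k(s)\ge\varphi\big(at-\tfrac12bt^2\big)\ge\tfrac12\varphi at.
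$$

If $\|c_k\|\ge a$, the last term of (2.4) is at least $\sigma at$. In both cases (2.4) gives $\mathrm{Pred}\ge\min\{\varphi/4,\sigma\}\,at$. Finally, $t\ge\delta\min\{1,a/(b\delta_{\max})\}$. □

The next lemma deals with the variable $z$.

**Lemma 3.2.** *Assume A₁–A₄ and (P). Then $\Phi_k=\Phi(y_k,\lambda_k)$ is bounded below.*

*Proof.* The function $\ell(\cdot,\lambda_k)$ is affine in $z$, with slope $\tau_k=\nabla F^Tr_k$. By (2.2), $\|\nabla F+t\nabla G_k\lambda_k\|^2$ is minimized over $t\ge0$ at $t=1$. Differentiating there gives $r_k^T(r_k-\nabla F)=0$, and comparing with $t=0$ gives $\|r_k\|\le1$. Hence $\tau_k=\|r_k\|^2\in[0,1]$.

By A₂ and A₃, we have $\ell\big((x_k,f_1(x_k)),\lambda_k\big)\ge-C$ for a constant $C$. Since $v=f_1(x_k)-z_k$ is a component of $G_k$,

$$
\Phi_k\ \ge\ -C-\tau_kv+\frac\rho2v_+^2\ \ge\ -C-v_++\frac\rho2v_+^2\ \ge\ -C-\frac1{2\rho}.\qquad\square
$$

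The last lemma replaces the analysis of the active set.

**Lemma 3.3.** *Assume A₁–A₄ and (P). For each $\varepsilon>0$ and each bounded set $S$ there is $\gamma>0$ such that $\|s\|\ge\gamma$ for every rejected trial at an iteration with $\theta_k\ge\varepsilon$ and $y_k\in S$.*

*Proof.* Since $\Phi(y,\mu)=\Phi(y,\lambda_k)+(\mu-\lambda_k)^TG(y)$, definition (2.3) reads

$$
\mathrm{Pred}=\Phi_k-\Phi(y_k,\mu)-\nabla\Phi(y_k,\mu)^Ts-\tfrac12s^TB_ks.
$$

By the mean value theorem for $\Phi(\cdot,\mu)$, there is $\xi\in(0,1)$ with

$$
\mathrm{Pred}-\mathrm{Ared}=e^Ts,\qquad e=\nabla\Phi(y_k+\xi s,\mu)-\nabla\Phi(y_k,\mu)-\tfrac12B_ks.
$$

For a rejected trial, Lemma 3.1 gives $e^Ts>(1-\eta_1)\mathrm{Pred}\ge(1-\eta_1)\kappa\|s\|$, so $\|e\|>(1-\eta_1)\kappa$.

Since $y_k\in S$, $\|s\|\le\delta_{\max}$ and $\mu$ is bounded, the arguments of $\nabla\Phi$ lie in a fixed compact set. By (1.4), $\nabla\Phi$ is uniformly continuous there. As $\|B_k\|\le b$, there is $\gamma>0$, independent of the trial, such that $\|s\|<\gamma$ implies $\|e\|\le(1-\eta_1)\kappa$. □

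**Theorem 3.1.** *Assume A₁–A₄ and (P). Then every iteration $k\ge\bar k$ with $\theta_k>0$ ends after finitely many trials. If the sequence of iterates is infinite, then*

$$
\liminf_{k\to\infty}\big[\,\|\nabla\ell_k\|+\|\nabla G_kD_kG_k\|\,\big]=0.
$$

*Proof.* Each rejection multiplies the radius by at most $\alpha_1<1$. The first claim therefore follows from Lemma 3.3 with $S=\{y_k\}$ and $\varepsilon=\theta_k$.

For the second, suppose that $\theta_k\ge\varepsilon>0$ for all large $k$. For these $k$, the acceptance rule and Lemma 3.1 give

$$
\Phi_k-\Phi_{k+1}\ge\eta_1\kappa\,\delta_k. \tag{3.1}
$$

By Lemma 3.2, $\sum_k\delta_k<\infty$. Since $\|y_{k+1}-y_k\|\le\delta_k$, the iterates lie in a bounded set, to which we apply Lemma 3.3. An accepted trial either opens its iteration or follows a rejected one, so for all large $k$

$$
\delta_k\ge\min\{\delta_{\min},\alpha_1\gamma\}>0. \tag{3.2}
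$$

This contradicts $\sum_k\delta_k<\infty$. □

In particular, under these hypotheses the algorithm with the stopping test $\theta_k\le\varepsilon_1$ ends after finitely many trials, for every $\varepsilon_1>0$.

**Remark 3.1.** Under the same hypotheses, $\theta_k\to0$ along every bounded subsequence of the iterates. Indeed, $\Phi_k$ is nonincreasing for $k\ge\bar k$, because (2.4) gives $\mathrm{Pred}\ge0$. By (3.1) and (3.2), it drops by at least a fixed amount whenever $\theta_k\ge\varepsilon$ and $y_k$ lies in a given bounded set. Lemma 3.2 allows only finitely many such iterations.

## 4. Examples

This section is not needed for the proof. It shows that A₃ and (P) must include rejected trials.

In both examples $n=p=1$, the functions are twice continuously differentiable, and all trial points lie on a compact segment. We take $H_k$ to be the exact Hessian, minimize $q_k$ exactly on the trust region, and obtain $\lambda_0$ from the least-squares problem (2.2) at $y_0$. We write $d=\delta/\sqrt2$. The stated multipliers can be checked from the optimality conditions of (2.2), which are

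$$
\mu\ge0,\qquad \nabla G^Tr\ge0,\qquad \mu^T\nabla G^Tr=0,\qquad\text{where } r=\nabla F+\nabla G\mu .
$$

**Example 4.1** (The penalty test holds at accepted trials only). Let

$$
h(x)=x-1,\qquad f_1(x)=x,\qquad f_2(x)=1+x+\tfrac12x^2,
$$

with $y_0=(0.1,\,2.1)$ and $\delta_{\max}\le0.1$. On the segment $z=x+2$, $|x|\le0.1$, we have $G=(x-1,\,-2,\,\frac12x^2-1)<0$, so $D=0$. The multipliers and merit values there are

$$
\begin{aligned}
x>0:&\quad \mu=\big(0,\tfrac12,0\big), & \Phi&=1+x\le1.1,\\
x\le0:&\quad \mu=\Big(0,0,\tfrac1{1+(1+x)^2}\Big), & \Phi&\ge1.9-\tfrac1{1.81}>1.3.
\end{aligned}
$$

At $x=0$ the solution of (2.2) is not unique, and we select the one shown.

At an iterate with $x_k>0$ we have $r_k=(\frac12,\frac12)$, $c_k=0$ and $H_k=0$. Hence $s=-(d,d)$, and the trial point stays on the segment.

- If $d<x_k$, then $\mathrm{Ared}=\mathrm{Pred}=q_k(0)-q_k(s)=d$. The trial is accepted and satisfies (2.4).
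- If $d\ge x_k$, then $\mathrm{Ared}<0$ and $\mathrm{Pred}-\mathrm{Ared}=\frac12\mu_3d^2\ge0$. Thus $\mathrm{Ared}<\eta_1\mathrm{Ared}\le\eta_1\mathrm{Pred}$, and the trial is rejected.

The run is therefore infinite, with $x_k>0$ and $\rho_k=1$ throughout. Assumptions A₁–A₄ hold and every accepted trial satisfies (2.4), yet $\theta_k=1/\sqrt2$ for all $k$.

**Example 4.2** (Only the accepted multipliers are bounded). Let $m=1$ and

$$
h(x)=(\max\{-x,0\})^3,\qquad f_1(x)=x,
$$

with $y_0=(\frac13,\frac13)$, $\delta_{\min}=\delta_{\max}=1/\sqrt2$, $\alpha_1=\frac12$ and $\eta_1=0.9$. On the line $z=x$, with $\rho=1$, we have

$$
\begin{aligned}
x>0:&\quad \mu=\big(0,\tfrac12\big), & \Phi&=x,\\
x=-u<0:&\quad \mu=\big(\tfrac1{3u^2},1\big), & \Phi&=-\tfrac23u+\tfrac12u^6.
\end{aligned}
$$

For $x>0$ we have selected the solution of (2.2) of least norm.

At an iterate with $x_k>0$, the model is $q_k(s)=x_k+\frac12(s_1+s_2)+\frac12(s_1-s_2)^2$, so $s=-(d,d)$. Since $c_k=0$ and $G_k+\nabla G_k^Ts=0$, every trial has $\mathrm{Pred}=q_k(0)-q_k(s)=d$ and satisfies (2.4).

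Suppose that $x_k=4^{-k}/3$. The trials use $d=\frac12,\frac14,\dots$ in turn.

- If $d\ge4^{-k}/2$, then $u=d-x_k\ge d/3$, so $\mathrm{Ared}\le d-u/3\le\frac89d$. The trial is rejected.
- The next value, $d=4^{-k}/4$, gives $\mathrm{Ared}=\mathrm{Pred}$. It is accepted, and $x_{k+1}=4^{-k-1}/3$.

Thus A₁, A₂, A₄ and (P) hold and $\lambda_k=(0,\frac12)$ is constant, yet $\theta_k=1/\sqrt2$ for all $k$.

## 5. Concluding Remarks

Under A₁–A₄ and (P), the convergence theorem of [1] follows from the Cauchy decrease, a lower bound on the merit values, and the continuity of $\nabla\Phi$. Second derivatives, Lipschitz constants and estimates for changes of the active set are not needed.

Like Theorem 3.1 of [1], our result does not concern runs in which $\rho_k\to\infty$. Example 4.1 shows that a bounded penalty parameter does not by itself imply (P), even for a convex problem. It would be useful to find a multiplier update for which it does.
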